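\documentclass[a4paper,10pt]{amsart}
\usepackage{amsmath,amssymb,enumerate}
\usepackage[margin=2.5cm]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\Th}{\mc{T}_h}
\newcommand{\Eh}{\mc{E}_h}
\newcommand{\Lh}{\mc{L}_h}
\newcommand{\Pm}{\mathbb{P}_m}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\tn}[1]{|\!|\!| #1 |\!|\!|}
\DeclareMathOperator{\dist}{dist}

\title[Isometric Reconstruction]{Galerkin Methods of Arbitrary Order with a Two-Point Stiffness Matrix for Elliptic Problems by Isometric Reconstruction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Patch reconstruction gives high-order spaces with one unknown per element. Their stiffness matrices are known to be spectrally equivalent to the matrix of face jumps of piecewise constants. We show that, for a suitable reconstruction and suitable face weights, the two matrices are equal. We consider the Dirichlet problem for a scalar symmetric elliptic operator with Lipschitz coefficients on a Lipschitz polyhedron, and any sufficiently fine quasi-uniform mesh of convex elements. In three dimensions, for every $m$, we construct a local conforming reconstruction of order $m$ whose stiffness matrix is exactly the jump matrix with positive face weights comparable to the mesh size $h$. On tetrahedra, the Galerkin solution of any order is thus obtained from one graph Laplacian system with at most five nonzeros per row. In two dimensions the same holds, with weights comparable to one, after each element is given at most one further neighbour within distance $2h$. This is an existence theorem: the patches and the constants depend on $m$ and are large.

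\noindent\textbf{keywords}: reconstructed approximation; one unknown per element; two-point flux; graph Laplacian; low-order preconditioning; isometry
\end{abstract}

\maketitle

\section{Introduction}

High-order finite element methods approximate smooth solutions with few unknowns, but their matrices become denser and lose their sign structure as the order grows. The piecewise constant space is at the other extreme. Its natural energy is a weighted sum of squared face jumps, and its matrix is a graph Laplacian of the mesh. This is the matrix of the two-point flux finite volume method. That method is of low order, and its usual convergence theory needs an orthogonality condition on the mesh \cite{EGH}.

The reconstructed discontinuous approximation of Li, Ming, Sun and Yang \cite{LMSY} connects the two settings. It maps piecewise constants to piecewise polynomials of degree $m$ by fitting on element patches, so that the high-order space has one unknown per element. Li, Liu and Yang \cite{LLY} added a constraint to the fit and proved that the resulting stiffness matrix $A_m$ is spectrally equivalent to the jump matrix $A_0$, uniformly in the mesh size. Preconditioners of this type have since been developed for biharmonic, Helmholtz, interface and Darcy problems \cite{LLYbi,Zhao,LLYZ,Cui}. In these methods $A_m$ still couples all elements with overlapping patches. It has to be assembled, and the system is solved by an iteration with repeated low-order solves. The authors of \cite{LLY} identify the growing bandwidth as the price of stability, and their iteration counts grow with $m$.

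Low-order matrices appear in other high-order methods as well. Low-order-refined preconditioners \cite{Orszag,PKD,Pazner} and diagonally dominant approximations of stiffness matrices \cite{BHV} again give an equivalence and not an identity. Compact difference schemes gain order from a wider right-hand side \cite{LR}, and some schemes of order four and five on structured meshes have M-matrices or products of M-matrices; see \cite{CZ} and the references there. In one dimension, antiderivatives of orthonormal wavelets give high-order Galerkin methods with very simple matrices \cite{XS}, and three-point schemes on special grids are spectrally accurate at the boundary \cite{DK}. We know of no earlier method of arbitrary order in two or three dimensions whose matrix is a nearest-neighbour graph Laplacian.

In this paper, we show that the equivalence of \cite{LLY} can be replaced by an identity. Let $d=3$, let the domain be a Lipschitz polyhedron, let the coefficient $A$ be Lipschitz, and let the mesh be quasi-uniform and sufficiently fine. For every $m$ we find face weights $w_e\simeq h^{d-2}$ and a local reconstruction $\mc R^m$ from piecewise constants into $H_0^1(\Omega)$ such that
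\begin{equation}\label{eq:intro}
\int_\Omega A\nabla \mc R^m v\cdot\nabla \mc R^m v' =\sum_{e} w_e\,[v]_e\,[v']_e
\end{equation}
for all piecewise constant $v,v'$, and the range of $\mc R^m$ approximates to order $h^m$ in energy (Theorem \ref{th:main}). The weighted piecewise constant matrix is then the high-order stiffness matrix itself. Its sparsity pattern does not depend on $m$, and one solve with it gives the Galerkin solution (Theorem \ref{th:error}). For $d=2$, the sum in \eqref{eq:intro} also contains at most one short link per element. Our reconstruction is not the least squares reconstruction of \cite{LLY}, and the unknowns are not point values of the solution. The construction uses exact resolvents and Brouwer's theorem, and we do not propose it as a practical algorithm.

The proof has three parts. First, the Yosida approximation of the Dirichlet form \cite{FOT} is a continuous network with positive conductances, and it is exactly isometric to the original form. Second, a discretization of this network is laid out inside the face graph of the mesh, with highly conducting paths as wires. This is a discrete version of the use of conducting fibres to produce nonlocal forms in three-dimensional homogenization \cite{CS}. These two steps give only an approximate isometry, whose error does not tend to zero with $h$. The third and main step removes the error exactly without losing locality. Part of it is eliminated by a fine-scale corrector, as in localized orthogonal decomposition \cite{MP}, and part by retuning the conductances. What remains is a sum of local squares that vanish on polynomial data, and it is supplied by bubble functions. This last device follows the idea of Nash \cite{Nash} of adding oscillations to a short map; bubbles were used to orthogonalize spline bases in \cite{DGH}.

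Section \ref{sec:pre} fixes the notation and collects resolvent estimates. Section \ref{sec:net} builds a family of weighted piecewise constant systems. Section \ref{sec:iso} selects one of them and constructs the reconstruction. Section \ref{sec:ell} applies the result to the elliptic problem, and Section \ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded connected polygon or polyhedron with Lipschitz boundary. Let $\Th$ be a partition of $\Omega$ into convex polytopes of diameter at most $h$, each containing a ball of radius $h/C_\sigma$. The set $\Eh$ of faces consists of the $(d-1)$-dimensional intersections of two closed elements, or of a closed element and a flat side of $\partial\Omega$. A \emph{link} is a pair of elements at distance at most $2h$. We write $U_h^0$ for the piecewise constants on $\Th$. For an interior face or a link $e$, the jump $[v]_e$ is the difference of the two values of $v$, in a fixed order. On a boundary face it is the value of $v$.

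We consider the problem
\begin{equation}\label{eq:pde}
\mc Au:=-\nabla\cdot(A\nabla u)=f\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega,
\end{equation}
where $A$ is symmetric, uniformly positive definite and Lipschitz on $\overline\Omega$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the $L^2$ product and norm, $\delta=\dist(\cdot,\partial\Omega)$, and
\[
a(u,v)=(A\nabla u,\nabla v),\qquad a_1(u,v)=a(u,v)+(u,v).
\]
The space of polynomials of degree at most $m\ge1$ is $\Pm$. The positive constants $C,c,\gamma$ depend only on $\Omega,A,m,C_\sigma$ and may change from line to line.

We fix a triangulation of $\Omega$ and its uniform refinements, which are nested and uniformly shape regular \cite{Bey}. The \emph{auxiliary mesh of size $\varrho$} is the first of them with mesh size at most $\varrho$.

Until the proof of Theorem \ref{th:main}, the domain, the coefficient and all meshes are dilated by $x\mapsto x/\tau$, where the small number $\tau\le1$ is fixed later. The dilated mesh $\Th$ has size $\hat h=h/\tau$. No constant depends on $\tau$. With the Dirichlet condition, put
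\[
T=(1+\mc A)^{-1},\qquad R=T^{1/2}.
\]
Then $R$ is unitary from $L^2(\Omega)$ onto $(H_0^1(\Omega),a_1)$, and
\begin{equation}\label{eq:yosida}
a_1(\psi,Ry)=(R^{-1}\psi,y),\qquad a(Ry,Ry)=\|y\|^2-(Ty,y)=\|y-Ty\|^2+a(Ty,Ty).
\end{equation}
On the auxiliary mesh of size $\varrho\le1$, let $\Pi_\varrho$ be the $L^2$ projection onto piecewise constants. Let $\mc I_\varrho$ be the Scott--Zhang projection \cite{SZ} onto the Lagrange space of degree $m$ in $H_0^1(\Omega)$. It is local and $H^1$-stable.

\begin{lemma}\label{le:res}
The following estimates hold.
\begin{enumerate}[(i)]
\item If $y\in L^2(\Omega)$ and $\psi\in H_0^1(\Omega)$ vanish outside $E$, then
\[
\|Ry\|_{H^1(E')}\le Ce^{-\gamma\dist(E,E')}\|y\|,\qquad
\|R^{-1}\psi\|_{L^2(E')}\le Ce^{-\gamma\dist(E,E')}\|\psi\|_{H^1}.
\]
\item $T$ preserves positivity, $(T1_{\{|\cdot-x|\ge r\}})(x)\le Ce^{-\gamma r}$, and $0\le1-R1\le1-T1\le Ce^{-\gamma\delta}$.
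\item For $y\in H_0^1(\Omega)$ and $\psi\in C_c^\infty(\Omega)$,
\[
\|Ry-\mc I_\varrho Ry\|_{H^1}\le C\varrho^{1/4}\|y\|_{H^1},\qquad
\|R^{-1}\psi-\Pi_\varrho R^{-1}\psi\|\le C\varrho\|\psi\|_{H^2}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) With $\Lambda=\sqrt{1+\lambda^2}$ we have $R=\frac2\pi\int_0^\infty(\Lambda^2+\mc A)^{-1}\,\mathrm d\lambda$. Let $U=(\Lambda^2+\mc A)^{-1}y$ and $\varphi=2\gamma\Lambda\dist(\cdot,E)$. For small $\gamma$, testing the equation of $U$ with $e^{2\varphi}U$ gives
\[
\|e^\varphi\nabla U\|+\Lambda\|e^\varphi U\|\le C\Lambda^{-1}\|y\|.
\]
Integration in $\lambda$ proves the first estimate if $\dist(E,E')\ge1$. Otherwise it follows from unitarity. The second estimate is its dual by \eqref{eq:yosida}.

(ii) Positivity is the weak maximum principle. For small $\gamma$, the function $\phi=\exp(\gamma\sqrt{1+|\cdot-x|^2})$ satisfies $(1+\mc A)\phi\ge\phi/2$. Hence $T\phi\le2\phi$, which gives the first bound. The function $1-T1$ solves the homogeneous equation and equals one on $\partial\Omega$. Comparison gives $0\le 1-T1\le e^{-\gamma\delta(x)}\phi$, which we evaluate at $x$. Since $\mc AT1\ge0$, comparison also gives $T1\le(1+\Lambda^{-2}\mc A)^{-1}1\le1$. The operator $R$ is an average of these resolvents, so $T1\le R1\le1$.

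(iii) On a Lipschitz domain with Lipschitz coefficients, the Dirichlet solution operator maps $H^{-3/4}$ into $H^{5/4}$ \cite{Savare}. On the original domain, interpolation therefore gives
\[
|U|_{H^{5/4}}\le C\|\nabla U\|^{3/4}\|\mc AU\|^{1/4},
\]
and this inequality is invariant under dilation. For $U=Ry$ its right side is at most $C\|y\|_{H^1}$, which proves the first bound. The second follows from $\|R^{-1}\psi\|_{H^1}\le C\|(1+\mc A)\psi\|$ and the Poincar\'e inequality.
\end{proof}

\section{The Weighted Piecewise Constant System}\label{sec:net}

In this section we construct a family of face weights whose energy is close to that of a local reconstruction. The construction has four steps.

\medskip
\noindent\textbf{Step 1. Polynomial data.}
The simplices $Q_j$ of the auxiliary mesh of size $H\ge1$ are called \emph{blocks}, and $\|\cdot\|_j$ is the norm of $L^2(Q_j)$. Let $\dd(j,k)$ be the graph distance between blocks through common faces. Since $\Omega$ is Lipschitz, $1+\dd(j,k)\simeq1+\dist(Q_j,Q_k)/H$. At most $C(1+r)^d$ blocks lie within graph distance $r$ of a given one, and
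\begin{equation}\label{eq:growth}
\|q\|_k\le C(1+\dd(j,k))^m\|q\|_j,\qquad q\in\Pm .
\end{equation}
A \emph{boundary block} has a face on $\partial\Omega$, and $\xi_j$ denotes the barycenter of one such face. For any block $k$ we choose a nearest boundary block $k^*$ and put $\dd_k=\dd(k,k^*)$ and $\xi_k=\xi_{k^*}$. Let $\omega_j$ be the ball concentric with the inscribed ball of $Q_j$, with a quarter of its radius. Let $\chi_j\in C_c^\infty(\omega_j)$ equal one on $\frac12\omega_j$, with $0\le\chi_j\le1$ and $|\nabla\chi_j|\le C/H$.

For $q\in\Pm$, let $\mathring q$ be the Lagrange function of degree $m$ on the auxiliary mesh of size one that equals $q$ at interior nodes and vanishes at boundary nodes. Define
\[
\theta=1-R^{-1}\mathring1,\qquad \widehat Jq=R^{-1}\mathring q+\sum_kq(\xi_k)\,1_{Q_k}\theta .
\]
The second term makes $\widehat J1=1$, and it depends only on boundary values of $q$.

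\begin{lemma}\label{le:data}
If $H$ is fixed large enough, then
\[
\|\theta\|_k\le Ce^{-\gamma\dd_k},\qquad \|R^{-1}\mathring q\|_j+\|\widehat Jq\|_j\le C\|q\|_j,\qquad(\widehat Jq,\chi_jq)\ge c\|q\|_j^2 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:yosida}, $(\theta,y)=(1-R1,y)+a_1(1-\mathring1,Ry)$. The function $1-\mathring1$ is bounded in $W^{1,\infty}$ and vanishes where $\delta>1$. Lemma \ref{le:res} therefore gives
\[
\|\theta\|_{L^2(E)}\le CH^{d/2}e^{-\gamma\dist(E,\partial\Omega)},\qquad E\subset Q_k .
\]
Also $|q(\xi_k)|\le C(1+\dd_k)^mH^{-d/2}\|q\|_k$. Fix $j$ and write $\mathring q=\sum_k\psi_k$ by assigning each node to a block containing it, with all nodes of $\overline Q_j$ assigned to $j$. Then $\|\psi_k\|_{H^1}\le C\|q\|_k$ uniformly in $H$. The upper bounds follow from Lemma \ref{le:res}(i) and \eqref{eq:growth}.

For large $H$ we have $\psi_j=q$ on $\omega_j$, so that
\[
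(\widehat Jq-q,\chi_jq)=\big(\psi_j,(R^{-1}-1)(\chi_jq)\big)+\sum_{k\ne j}(R^{-1}\psi_k,\chi_jq)+q(\xi_j)(\theta,\chi_jq).
\]
Since $\sqrt{1+z}-1\le\sqrt z$, the first term is at most $C\|q\|_j\,a(\chi_jq,\chi_jq)^{1/2}\le CH^{-1}\|q\|_j^2$ in modulus. The ball $\omega_j$ has distance at least $cH(1+\dd(j,k))$ from the support of $\psi_k$, and at least $cH(1+\dd_j)$ from $\partial\Omega$. So the other terms are $O(e^{-cH})\|q\|_j^2$. Finally $(q,\chi_jq)\ge c\|q\|_j^2$ uniformly in $H$.
\end{proof}

From now on $H$ is fixed. Let $\ell$ be a large integer, and put
\[
\eta=e^{-\gamma\ell},\qquad\epsilon=\ell^{-p},
\]
where $\gamma$ is small enough for all decay estimates below. The exponent $p$ and then $\ell$ are fixed in Lemma \ref{le:sos}; we assume $\eta\le\epsilon\le1$. We write $X\lesssim Y$ for $X\le C\ell^CY$. Until Lemma \ref{le:sos}, the constants $C,c$ do not depend on $\ell$, on $p$, or on any parameter chosen in terms of $\ell$. An operator or a form has \emph{range $O(\ell)$} if it does not couple blocks with $\dd(j,k)>C\ell$.

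\medskip
\noindent\textbf{Step 2. An approximate reconstruction.}
Let $\Sigma$ be a fine auxiliary mesh, whose simplices $\sigma$ we call \emph{states}. Let $U_\Sigma$ be the piecewise constants on $\Sigma$, with $L^2$ projection $\Pi$. Let $F\subset H_0^1(\Omega)$ be the Lagrange space of degree $m$ on a still finer auxiliary mesh, with Scott--Zhang projection $\mc I$. Let $\beta_j$ be a 1-Lipschitz cutoff that equals one within distance $\ell$ of $Q_j$ and vanishes beyond distance $\ell+1$. For $v\in U_\Sigma$ and $q\in\Pm$ define
\[
B_0v=\sum_j\mc I\big(\beta_jR(1_{Q_j}v)\big),\qquad J_0q=\Pi\widehat Jq,\qquad
\iota q=\mathring q+B_0\Big(\sum_{\dd_k\le\ell}q(\xi_k)1_{Q_k}\Pi\theta\Big).
\]
The operator $B_0$ has range $O(\ell)$, and $J_01=1$. The function $\iota q\in F$ is the one that we shall reproduce exactly. It differs from $q$ only through boundary values:
\begin{equation}\label{eq:iota}
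\|\iota q-q\|_{H^1(Q_j)}\lesssim\sup\{|q(x)|:\ x\in\partial\Omega,\ \dist(x,Q_j)\le C\ell\},
\end{equation}
where the supremum of the empty set is zero. We define the local fit $\pi_jv\in\Pm$ by
\[
(v-J_0\pi_jv,\chi_jq)=0\qquad\forall q\in\Pm .
\]

\begin{lemma}\label{le:approx}
The mesh sizes of $\Sigma$ and $F$ can be chosen, depending only on $\ell$, so that $\pi_j$ is well defined and
\begin{gather}
\pi_jJ_0q=q,\qquad\|\pi_jv\|_j\le C\|v\|_{L^1(\omega_j)},\label{eq:pi}\\
\|(B_0-R)v\|_{H^1}\lesssim\eta\|v\|,\qquad\|B_0J_0q-\iota q\|_{H^1(Q_j)}\lesssim\eta\|q\|_j .\label{eq:B0}
\end{gather}
\end{lemma}

\begin{proof}
If $\Sigma$ is fine enough, Lemma \ref{le:data} gives $(J_0q,\chi_jq)=(\widehat Jq,\Pi(\chi_jq))\ge c\|q\|_j^2$. This implies \eqref{eq:pi}.

Let $\psi$ be an interior nodal basis function of the mesh of size one, with support meeting $Q_j$. By a cutoff near $\partial\Omega$ and mollification, $\psi$ is within $\eta$ in $H^1$ of a function in $C_c^\infty(\Omega)$ whose $H^2$ norm is bounded in terms of $\eta$. By Lemma \ref{le:res}(i) and (iii), for fine $\Sigma$,
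\[
\|(1-\Pi)R^{-1}\psi\|_k\le C\min\{\eta,e^{-\gamma\dd(j,k)}\}.
\]
Summing with \eqref{eq:growth}, we find $\|(1-\Pi)g\|_k\lesssim\eta\|q\|_k$ for $g=R^{-1}\mathring q$.

Now fix $\Sigma$. Each $1_\sigma$ can be approximated in $L^2$, to any given accuracy, by an $H_0^1$ function whose norm is bounded in terms of $\ell$ and that accuracy. So for fine $F$, Lemma \ref{le:res}(iii) gives $\|(1-\mc I)Rv\|_{H^1}\le\eta\|v\|$ for all $v\in U_\Sigma$ supported in one block $Q_j$. For such $v$, the norm $\|(B_0-R)v\|_{H^1(Q_k)}$ is at most $C\eta\|v\|$ for all $k$, and at most $Ce^{-\gamma\dd(j,k)}\|v\|$ if $\dd(j,k)>C\ell$. The Schur test proves the first bound in \eqref{eq:B0}. The second follows from these block estimates, \eqref{eq:growth}, Lemma \ref{le:data} and
\[
B_0J_0q-\iota q=(B_0-R)\Pi g+R(\Pi-1)g+B_0\Big(\sum_{\dd_k>\ell}q(\xi_k)1_{Q_k}\Pi\theta\Big).\qedhere
\]
\end{proof}

\noindent\textbf{Step 3. A tunable network.}
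Every quadratic form on $U_\Sigma$ can be written as
\[
\sum_{\{\sigma,\sigma'\}}g_{\sigma\sigma'}(v_\sigma-v_{\sigma'})^2+\sum_\sigma g_\sigma v_\sigma^2 ,
\]
where $-g_{\sigma\sigma'}$ are the off-diagonal entries of its matrix and $g_\sigma$ are the row sums. We call these numbers its \emph{conductances}. By \eqref{eq:yosida}, the conductances of $a(Rv,Rv)$ are
\[
g_{\sigma\sigma'}=(T1_\sigma,1_{\sigma'})\ge0,\qquad g_\sigma=(1-T1,1_\sigma)\ge0 .
\]
Let $G$ be the form obtained by deleting $g_{\sigma\sigma'}$ when the blocks of $\sigma,\sigma'$ have distance greater than $\ell$, and deleting $g_\sigma$ when $\sigma\subset Q_k$ with $\dd_k>\ell$. Lemma \ref{le:res}(ii) gives
\begin{equation}\label{eq:G}
0\le a(Rv,Rv)-G(v,v)\le C\eta\|v\|^2 .
\end{equation}
Let $V=\sum_jV_j$, where $V_j(v,v)$ is the squared $L^2(Q_j)$ distance from $v$ to the constants. Its conductances are nonnegative and join states of the same block.

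We write $\bq=(q_j)$ for a family of polynomials in $\Pm$ indexed by the blocks, $\mathbf 1$ for the family of ones, and $\pi v=(\pi_jv)$. A symmetric form $t(\bq,\bq')=\sum_{j,k}t_{jk}(q_j,q_k')$ is a \emph{control} if
\begin{enumerate}[(a)]
\item $t_{jk}=0$ for $\dd(j,k)>1$;
\item $t(\mathbf1,\bq)$ depends only on the $q_j$ of boundary blocks.
\end{enumerate}
Let $|t|$ be the largest norm of the $t_{jk}$ with respect to $\|\cdot\|_j$ and $\|\cdot\|_k$. We put
\[
G_t=G+\epsilon V+t(\pi\,\cdot,\pi\,\cdot).
\]

\begin{lemma}\label{le:pos}
There is $t_0>0$, independent of $\ell$ and $\Sigma$, such that all conductances of $G_t$ are nonnegative for every control with $|t|\le t_0$.
\end{lemma}

\begin{proof}
By \eqref{eq:pi}, the control changes $g_{\sigma\sigma'}$ by at most $C|t||\sigma||\sigma'|$, and only if $\sigma\subset2\omega_k$ and $\sigma'\subset2\omega_j$ with $\dd(j,k)\le1$. Since $\pi1=\mathbf1$, it changes $g_\sigma$ by at most $C|t||\sigma|$, and only if $\sigma\subset2\omega_j$ for a boundary block $j$. It suffices to show that these conductances of $G$ are at least $c|\sigma||\sigma'|$ and $c|\sigma|$, respectively.

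The weak Harnack inequality \cite[Theorem 8.18]{GT} states that a nonnegative supersolution $u$ of $1+\mc A$ in a ball $B_{4r}$, $r\le C$, satisfies $r^{-d}\|u\|_{L^1(B_{2r})}\le C\inf_{B_r}u$. Let $u=T1_\sigma$ with $\sigma\subset2\omega_k$. Testing its equation with a smooth cutoff gives $|\sigma|\le C\|u\|_{L^1(3\omega_k)}$. Chains of balls in $Q_j\cup Q_k$ then give $u\ge c|\sigma|$ on $2\omega_j$.

The function $1-T1$ is a solution with values in $[0,1]$ and boundary value one. After extension by one, it satisfies the same inequality on balls meeting the boundary \cite[Theorem 8.26]{GT}. We apply this at $\xi_j$ and continue along a chain of balls in $Q_j$ to obtain $1-T1\ge c$ on $2\omega_j$.
\end{proof}

We regard $G_t$ as the energy of a network. Its vertices are the states, together with one \emph{ground vertex}, held at potential zero, for each boundary block. Two states are adjacent if their blocks have distance at most $\ell$. A state $\sigma\subset Q_k$ with $\dd_k\le\ell$ is adjacent to the ground vertex of $k^*$, and this edge has conductance $g_\sigma$.

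\medskip
\noindent\textbf{Step 4. Embedding in the mesh.}
This is the only step that depends on $\Th$, and the only one in which the two dimensions differ.

\begin{lemma}\label{le:route}
If $\hat h$ is below a threshold depending on $\ell$, there are a set $\Lh$ of links and a partition of $\Th$ into \emph{clusters}, one for each vertex of the network, with the following properties.
\begin{enumerate}[(i)]
\item Each cluster is connected through faces and links, and lies within distance $C\ell$ of the block of its vertex.
\item The clusters of adjacent vertices have a common face. Each ground cluster has a boundary face.
\item If $d=3$, then $\Lh=\emptyset$. If $d=2$, each link lies in one cluster, and each element belongs to at most one link.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider a vertex of block $j$. Let $X$ consist of the balls $\omega_k$ with $\dd(j,k)\le\ell$, together with the segments joining the centers of two neighbouring such balls to the barycenter of the common face. This set is connected and has distance at least $c$ from $\partial\Omega$. For a ground vertex we add the segment from the center of $\omega_j$ to $\xi_j$. Colour the vertices by $\kappa\in\{0,\dots,n-1\}$ so that sets $X$ of equal colour have distance at least one. The number $n$ depends only on $\ell$.

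For small $\varsigma$, the grid of colour $\kappa$ has the vertices $\varsigma(\mathbb Z^d+\frac\kappa n(1,\dots,1))$. The \emph{wire} of a vertex is the union of the edges of those cubes of its grid that meet $X$. It is connected, and for a state it lies in $\Omega$. For a ground vertex we keep the component in $\overline\Omega$ that passes through $\omega_j$. This component reaches $\partial\Omega$ near $\xi_j$, where no other wire is present. We translate all grids by one generic vector. Then all segments below cross faces of $\Th$ transversally at interior points, and the elements met by a wire are connected through faces. These elements form the initial cluster of the vertex. Assume $\hat h<\varsigma/(10n)$.

Let $d=3$. In units of $\varsigma$, a point on a wire of colour $\kappa$ has two coordinates congruent to $\kappa/n$ modulo one. Hence different wires have distance at least $\varsigma/n$, and the initial clusters are disjoint. Consider adjacent vertices with colours $\kappa,\kappa'$, the first one in block $j$. Both wires contain their full grids in $\omega_j$. Reserve a cube of the grid of colour zero in $\frac12\omega_j$ for this pair. For small $\varsigma$, the cubes of different pairs can be chosen not to touch. In the coordinates of this cube, join the two wires by the path
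\[
\Big(\frac1{2n},\frac\kappa n,\frac\kappa n\Big)\longrightarrow\Big(\frac1{2n},\frac\kappa n,\frac{\kappa'}n\Big)\longrightarrow\Big(\frac1{2n},\frac{\kappa'}n,\frac{\kappa'}n\Big).
\]
It has distance at least $\varsigma/(2n)$ from the wires of all other colours. We add the elements along the path to the first cluster until the second cluster is reached. This gives the common face.

Let $d=2$. Initial clusters overlap only near crossings of a horizontal and a vertical edge of different colours. These crossings have distance at least $\varsigma/n$ from each other and from the grid vertices. At a crossing, list the elements $K_1,K_2,\dots$ along the vertical edge. Let $K_r$ and $K_s$ be the first and the last that also meet the horizontal edge. Remove $K_r,\dots,K_s$ from the cluster of the vertical edge, and link $K_{r-1}$ to $K_{s+1}$. Their distance is at most $2\hat h$. The clusters are now disjoint and connected, and the two clusters at a crossing share the face between $K_{r-1}$ and $K_r$. Wires of adjacent vertices do cross, since both contain their full grids in a ball $\omega_j$.

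In both cases we assign the remaining elements to clusters by breadth-first search through faces. Every block contains wires, so this moves no cluster by more than a distance $C$.
\end{proof}

We fix such an $\hat h$, depending on $\ell$. Let $\mc H_j$ be the space of functions in $U_h^0$ supported on the clusters of the vertices of block $j$. Then $U_h^0=\bigoplus_j\mc H_j$, and $v_j$ denotes the component of $v$ in $\mc H_j$. Ranges on $U_h^0$ refer to this decomposition. We identify $U_\Sigma$ with the functions that are constant on each cluster and zero on the ground clusters. Choose one element in the cluster of each state, and let $\bar v\in U_\Sigma$ take the value of $v$ on that element. We extend $B_0,\pi_j,V_j,G_t$ to $U_h^0$ by applying them to $\bar v$.

For $\mu\ge1$ put $P_j(v,v)=\mu\sum_e[v]_e^2$. The sum runs over all faces and links inside the clusters of block $j$, and over one boundary face of its ground cluster, if there is one. Let $P=\sum_jP_j$, which vanishes on $U_\Sigma$, and define
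\[
\tn{v}_j^2=\|\bar v\|_j^2+P_j(v,v),\qquad\tn v^2=\sum_j\tn v_j^2 .
\]
For each edge $b$ of the network, let $g_b(t)$ be its conductance in $G_t$, and let $e(b)$ be a common face of its two clusters. For $\nu>0$ we define
\begin{equation}\label{eq:Lt}
L_t(v,v)=P(v,v)+\sum_bg_b(t)[v]_{e(b)}^2+\nu\sum_{e\in\Eh}[v]_e^2 .
\end{equation}
For $|t|\le t_0$ this is a sum of squared jumps over $\Eh\cup\Lh$, with weights between $\min\{\nu,1\}$ and $\mu+\nu+C$. Finally, let
\[
\widetilde L_t=L_t-t(\pi\,\cdot,\pi\,\cdot),\qquad\mc H_j^0=\mc H_j\cap\ker\pi_j,\qquad\mc H^0=\textstyle\bigoplus_j\mc H_j^0 .
\]

\begin{lemma}\label{le:Lt}
For large $\ell$, one can choose $\mu$ and $\nu$, depending only on $\ell$, so that the following holds for all controls with $|t|\le t_0$. Norms refer to $\tn\cdot$.
\begin{enumerate}[(i)]
\item $\widetilde L_t=P+\epsilon V+a(B_0\cdot,B_0\cdot)+E_t$, where $E_t$ has range $O(\ell)$ and norm $\lesssim\eta$.
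\item $\widetilde L_t$ has norm at most $C$. For $y\in\mc H^0$ we have $\widetilde L_t(y,y)\ge c\tn y^2$ and $(P_j+\epsilon V_j)(y,y)\ge c\epsilon\tn y_j^2$.
\item $\widetilde L_t(J_01,v)=0$ for $v\in\mc H_k$ with $\dd_k>C\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
The clusters are connected, and their cardinality is bounded in terms of $\ell$. Hence $|v-\bar v|\le C(\ell)\mu^{-1/2}\tn v_j$ on the clusters of block $j$. For large $\mu$ and small $\nu$, the form $L_t-P-G_t$ therefore has norm at most $\eta$. Together with \eqref{eq:B0} and \eqref{eq:G}, this proves (i) and the upper bound in (ii).

If $y\in\mc H^0$, then $(\bar y,\chi_j)=0$ for all $j$. This gives $\|\bar y\|_j^2\le CV_j(y,y)$. With $u=T\bar y$, the Poincar\'e inequality also gives
\[
\|u\|_j\le C\big(\|\nabla u\|_j+|(u-\bar y,\chi_j)|\big).
\]
By \eqref{eq:yosida}, $\|\bar y\|^2\le Ca(R\bar y,R\bar y)$, and (ii) follows for large $\ell$.

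The function $J_01$ has nonzero jumps only on boundary faces and on faces of ground clusters. Together with property (b) of a control, this proves (iii).
\end{proof}

\section{The Isometric Reconstruction}\label{sec:iso}

We now remove all errors. The first lemma makes the reproduction of polynomials exact. It also makes the polynomial data satisfy the discrete equation against $\mc H^0$, up to boundary values.

\begin{lemma}\label{le:JB}
For each control with $|t|\le t_0$ there are linear maps $J:\Pm\to U_h^0$ and $B:U_h^0\to F$, depending continuously on $t$, such that
\[
J1=J_01,\qquad\pi_jJq=q,\qquad\tn{Jq}_j\lesssim\|q\|_j,\qquad BJq=\iota q .
\]
The operator $B$ has range $O(\ell)$ and norm $\lesssim1$. The form $S=\widetilde L_t-a(B\cdot,B\cdot)$ has range $O(\ell)$ and satisfies
\begin{align}
S(y,y)&=(P+\epsilon V+E_t)(y,y),&&y\in\mc H^0,\label{eq:S1}\\
|S((Jq)_j,v)|&\lesssim\epsilon\|q\|_j\tn v,&&v\in U_h^0,\label{eq:S2}\\
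S(Jq,y)&=q(\xi_k)\,S(J1,y),&&y\in\mc H_k^0,\label{eq:S3}\\
S(J1,v)&=0,&&v\in\mc H_k,\ \dd_k>C\ell.\label{eq:S4}
\end{align}
\end{lemma}

\begin{proof}
Put $\rho_q(v)=\widetilde L_t(J_0q,v)-a(\iota q,B_0v)$. Since $P(J_0q,\cdot)=0$, Lemma \ref{le:Lt}(i), \eqref{eq:B0} and \eqref{eq:growth} give
\[
|\rho_q(v)|\lesssim\epsilon\|q\|_k\tn v,\qquad v\in\mc H_k .
\]
By Lemma \ref{le:Lt}(iii) and \eqref{eq:iota}, $\rho_1$ vanishes on $\mc H_k$ if $\dd_k>C\ell$. Define $z_q\in\mc H^0$ by
\begin{equation}\label{eq:corr}
\widetilde L_t(z_q,y)=\sum_k\big(q(\xi_k)\rho_1(y_k)-\rho_q(y_k)\big)\qquad\forall y\in\mc H^0,
\end{equation}
and put $Jq=J_0q+z_q$. Then $z_1=0$ and $\pi_jJq=q$.

On $\mc H^0$, the operator of $\widetilde L_t$ has its spectrum in $[c,C]$ and has range $O(\ell)$. By the Neumann series, the $(j,k)$ block of its inverse has norm at most $Ce^{-c\,\dd(j,k)/\ell}$. With \eqref{eq:growth} we obtain $\tn{z_q}_j\lesssim\epsilon\|q\|_j$. Consequently $r_q=\iota q-B_0Jq\in F$ satisfies $\|r_q\|_{H^1(Q_j)}\lesssim\epsilon\|q\|_j$.

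Let $\{\zeta_j\}$ be a partition of unity with $|\zeta_j|+|\nabla\zeta_j|\le C$, where $\zeta_j$ is supported within distance $C$ of $Q_j$. Define
\[
Bv=B_0v+\sum_j\mc I(\zeta_j\,r_{\pi_jv}).
\]
Then $BJq=B_0Jq+\mc Ir_q=\iota q$. Moreover $B=B_0$ on $\mc H^0$, and $B-B_0$ has norm $\lesssim\epsilon$. Lemma \ref{le:Lt}(i) now gives \eqref{eq:S1}, and it shows that $S-P$ has norm $\lesssim\epsilon$. Since $P((Jq)_j,\cdot)=P((z_q)_j,\cdot)$, we obtain \eqref{eq:S2}.

For $y\in\mc H_k^0$, equation \eqref{eq:corr} gives
\[
S(Jq,y)=\rho_q(y)+\widetilde L_t(z_q,y)=q(\xi_k)\rho_1(y),
\]
which is \eqref{eq:S3}. Finally, \eqref{eq:S4} follows from Lemma \ref{le:Lt}(iii), because $\iota1=1$ on the support of $Bv$.
\end{proof}

Let $N_i=\{k:\dd(i,k)\le C_1\ell\}$, where $C_1\ell$ exceeds all the ranges above and the threshold in \eqref{eq:S4}. Define
\[
D(\bq,\bq)=\sum_{\dd(j,k)=1}\|q_j-q_k\|_j^2+\sum_{j\text{ boundary block}}q_j(\xi_j)^2 .
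\]
This form is a control with $|D|\le C$. Let $[\bq]_i^2$ be the same sum restricted to the blocks in $N_i$. Telescoping along shortest paths and using \eqref{eq:growth}, we obtain for $j,k\in N_i$
\begin{equation}\label{eq:chain}
\|q_j-q_k\|_j\lesssim[\bq]_i,\qquad\text{and}\qquad|q_j(\xi_i)|\lesssim[\bq]_i\quad\text{if }\dd_i\le C_1\ell .
\end{equation}

Consider the part of $S$ that acts on the polynomial fits,
\[
s(\bq,\bq')=\sum_{j,k}s_{jk}(q_j,q_k'),\qquad s_{jk}(q,q')=S\big((Jq)_j,(Jq')_k\big).
\]
It couples blocks at distances up to $C\ell$, whereas a control couples only neighbours. The next lemma shows that the difference is of second order in the seminorms $[\bq]_i$.

\begin{lemma}\label{le:reroute}
There are a control $t'$, depending continuously on $t$, and quadratic forms $s_i'$ such that
\[
s=t'+\sum_is_i',\qquad|t'|\lesssim\epsilon,\qquad|s_i'(\bq,\bq)|\lesssim\epsilon[\bq]_i^2 .
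\]
\end{lemma}

\begin{proof}
By \eqref{eq:S2}, each $s_{jk}$ has norm $\lesssim\epsilon$. Fix a shortest path $j=j_0,\dots,j_n=k$ and abbreviate $q_{j_r}$ by $q_r$. Then
\[
s_{jk}(q_0,q_n)=\Big\{s_{jk}(q_0,q_0)+\sum_{r=1}^ns_{jk}(q_{r-1},q_r-q_{r-1})\Big\}+\sum_{r=1}^ns_{jk}(q_0-q_{r-1},q_r-q_{r-1}).
\]
The last sum is $\lesssim\epsilon[\bq]_j^2$ in modulus by \eqref{eq:chain}, and we include it in $s_j'$. The terms in braces couple only neighbours. Their sum over all $j,k$ defines a symmetric form $t''$ with $|t''|\lesssim\epsilon$.

The last sums are products of two differences, so their symmetric bilinear forms vanish when one argument is $\mathbf1$. Hence
\[
t''(\mathbf1,\bq)=s(\mathbf1,\bq)=\sum_k\phi_k(q_k),\qquad\phi_k(q)=S(J1,(Jq)_k).
\]
The functional $\phi_k$ has norm $\lesssim\epsilon$, and by \eqref{eq:S4} it vanishes unless $\dd_k\le C_1\ell$. For such $k$, fix a shortest path from $k$ to $k^*$ and abbreviate as before. Define
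\[
u_k(\bq,\bq)=2\sum_{r=1}^nq_{r-1}(\xi_k)\,\phi_k(q_{r-1}-q_r).
\]
This form couples only neighbours, and it is $\lesssim\epsilon[\bq]_k^2$ in modulus by \eqref{eq:chain}. Polarization gives $u_k(\mathbf1,\bq)=\phi_k(q_k)-\phi_k(q_{k^*})$. Therefore $t'=t''-\sum_ku_k$ satisfies (b) and is a control. We include $u_k$ in $s_k'$.
\end{proof}

Every $v\in U_h^0$ has a unique decomposition
\begin{equation}\label{eq:split}
v=\sum_j(Jq_j)_j+y,\qquad\bq=\pi v,\quad y\in\mc H^0,
\end{equation}
where $q_j$ and $y_j$ depend only on $v_j$. We write $\tn y_{N_i}^2=\sum_{k\in N_i}\tn y_k^2$.

\begin{lemma}\label{le:sos}
If $p$ and then $\ell$ are fixed large enough, there is a control $t$ with $|t|\le t_0$ such that
\[
L_t(v,v)=a(Bv,Bv)+\sum_iZ_i(v,v),\qquad0\le Z_i(v,v)\lesssim[\bq]_i^2+\tn y_{N_i}^2 ,
\]
with quadratic forms $Z_i$ that depend only on the $v_k$, $k\in N_i$.
\end{lemma}

\begin{proof}
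Choose $c_0>0$, independent of $\ell$, with $c_0|D|\le t_0/2$. For large $p$ and $\ell$, Lemma \ref{le:reroute} gives $|t'|\le t_0/2$. Thus $t\mapsto c_0D-t'$ maps the compact convex set of controls with $|t|\le t_0$ continuously into itself. Let $t$ be a fixed point given by Brouwer's theorem. Then
\[
L_t(v,v)-a(Bv,Bv)=S(v,v)+t(\bq,\bq),\qquad s+t=c_0D+\sum_is_i' .
\]
Inserting \eqref{eq:split} and using \eqref{eq:S1}, we find that this difference equals
\begin{equation}\label{eq:defect}
c_0D(\bq,\bq)+(P+\epsilon V)(y,y)+\sum_i\Big(s_i'(\bq,\bq)+2\sum_{j\in N_i}S\big((Jq_j)_j,y_i\big)+E_t(y,y_i)\Big).
\end{equation}
By \eqref{eq:S3}, the mixed term is
\[
\sum_{j\in N_i}S\big((Jq_j)_j,y_i\big)=\sum_{j\in N_i}S\big((J(q_j-q_i))_j,y_i\big)+q_i(\xi_i)S(J1,y_i).
\]
By \eqref{eq:S2}, \eqref{eq:S4} and \eqref{eq:chain}, it is $\lesssim\epsilon[\bq]_i\tn y_i$ in modulus. Also $|E_t(y,y_i)|\lesssim\eta\tn y_{N_i}^2$.

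The first two forms in \eqref{eq:defect} are sums of nonnegative terms, each involving one block or two neighbouring blocks. We divide each term equally among the sets $N_i$ that contain its blocks. There is at least one such set, and there are at most $C\ell^d$. Let $Z_i$ be the share of $N_i$ plus the $i$th term of the sum in \eqref{eq:defect}. The upper bound for $Z_i$ is clear. By Lemma \ref{le:Lt}(ii),
\[
Z_i(v,v)\ge c\ell^{-d}\big([\bq]_i^2+\epsilon\tn y_{N_i}^2\big)-C\ell^C\big(\epsilon[\bq]_i^2+\epsilon[\bq]_i\tn y_{N_i}+\eta\tn y_{N_i}^2\big).
\]
Young's inequality bounds the mixed term by $\frac12c\ell^{-d}\epsilon\tn y_{N_i}^2+C\ell^{2C+d}\epsilon[\bq]_i^2$. The constants do not depend on $p$. So $Z_i\ge0$ if $\epsilon=\ell^{-p}$ with $p>2C+2d$, and if $\ell$ is then taken large, since $\eta=e^{-\gamma\ell}$.
\end{proof}

All parameters are now fixed, in the order $H$, $t_0$, $p$, $\ell$, $\Sigma$, $F$, $\hat h$, $\mu$, $\nu$. None of these numbers or mesh sizes depends on $\tau$, and from here on the constants may depend on them. We state the result on the original domain.

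\begin{theorem}\label{th:main}
Let $\Omega$, $A$ and $\Th$ be as in Section \ref{sec:pre}, and let $m\ge1$. There are $h_0,c,C>0$, depending only on $\Omega,A,m,C_\sigma$, with the following property. For $h\le h_0$ there exist a set $\Lh$ of links, weights $w_e$ for $e\in\Eh\cup\Lh$, and a linear operator $\mc R^m:U_h^0\to H_0^1(\Omega)$ such that:
\begin{enumerate}[(i)]
\item $ch^{d-2}\le w_e\le Ch^{d-2}$. If $d=3$, then $\Lh=\emptyset$. If $d=2$, each element belongs to at most one link.
\item For all $v,v'\in U_h^0$,
\[
a(\mc R^mv,\mc R^mv')=\sum_{e\in\Eh\cup\Lh}w_e[v]_e[v']_e .
\]
\item Each function $\lambda_K=\mc R^m1_K$, $K\in\Th$, vanishes at distance greater than $Ch$ from $K$. It is a continuous piecewise polynomial of degree $m$ on an auxiliary mesh of size at least $ch$.
\item For $1\le k\le m$ and $u\in H^{k+1}(\Omega)\cap H_0^1(\Omega)$,
\[
\inf_{v\in U_h^0}\|\nabla(u-\mc R^mv)\|\le Ch^k\|u\|_{H^{k+1}(\Omega)} .
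\]
\end{enumerate}
\end{theorem}

\begin{proof}
Take $\tau=h/\hat h$ and work on the dilated domain, with $t$ from Lemma \ref{le:sos}. Write
\[
Z_i(v,v)=\sum_{r=1}^{n_i}\varphi_{ir}(v)^2,
\]
where the linear functionals $\varphi_{ir}$ depend only on the $v_k$, $k\in N_i$. Then $n_i\le C$.

Refine the mesh of $F$ a further fixed number of times, so that the Lagrange functions supported in $Q_i$ form a space of dimension at least $n_i+\dim F|_{Q_i}$. This space contains functions $o_{i1},\dots,o_{in_i}$ that are $a$-orthonormal and $a$-orthogonal to $F$. Define
\[
\mc R^mv=Bv+\sum_i\sum_{r=1}^{n_i}\varphi_{ir}(v)\,o_{ir}.
\]
The blocks are disjoint, so
\[
a(\mc R^mv,\mc R^mv)=a(Bv,Bv)+\sum_iZ_i(v,v)=L_t(v,v).
\]
Undoing the dilation multiplies energies by $\tau^{d-2}\simeq h^{d-2}$. Hence \eqref{eq:Lt} and Lemma \ref{le:route} give (i) and (ii). The operator $\mc R^m$ has range $O(\ell)$, and each cluster lies within distance $C\ell$ of its block. This gives (iii).

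For (iv), extend $u$ boundedly to $H^{k+1}(\mathbb R^d)$ and then dilate. Let $O_j$ be a ball of sufficiently large fixed radius around $Q_j$. The Bramble--Hilbert lemma gives $q_j\in\Pm$ with
\[
e_j:=\|u-q_j\|_{H^1(O_j)}\le C|u|_{H^{k+1}(O_j)} .
\]
For $j\in N_i$ we have $\|q_j-q_i\|_j\le e_i+e_j$. Since $u=0$ on $\partial\Omega$, the trace inequality and the equivalence of norms for polynomials on a face give $|q_j(x)|\le Ce_j$ at all boundary points $x$ that occur in \eqref{eq:iota} for the block $j$, and at $x=\xi_j$ for a boundary block.

Put $v=\sum_j(Jq_j)_j$. Then $\pi v=\bq$ and $y=0$ in \eqref{eq:split}, so
\[
a(\mc R^mv-Bv,\mc R^mv-Bv)=\sum_iZ_i(v,v)\le C\sum_i[\bq]_i^2\le C\sum_je_j^2 .
\]
On $Q_i$, the identity $BJq_i=\iota q_i$ gives
\[
Bv-u=B\Big(\sum_{j\in N_i}(J(q_j-q_i))_j\Big)+(\iota q_i-q_i)+(q_i-u).
\]
By Lemma \ref{le:JB} and \eqref{eq:iota}, $\|Bv-u\|_{H^1(Q_i)}\le C\sum_{j\in N_i}e_j$. The balls $O_j$ have bounded overlap, so $\|\nabla(u-\mc R^mv)\|\le C|u|_{H^{k+1}(\mathbb R^d)}$. Undoing the dilation produces the factor $\tau^k\simeq h^k$.
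\end{proof}

\section{Approximation to the Elliptic Problem}\label{sec:ell}

The right side of Theorem \ref{th:main}(ii) is positive definite. Hence $\mc R^m$ is injective, and the functions $\lambda_K$ form a basis of $U_h^m=\mc R^mU_h^0$, with one function per element. The Galerkin method for \eqref{eq:pde} seeks $u_h\in U_h^m$ such that
\begin{equation}\label{eq:gal}
a(u_h,v_h)=(f,v_h)\qquad\forall v_h\in U_h^m .
\end{equation}
Let $A_m=(a(\lambda_K,\lambda_{K'}))$ be its stiffness matrix, and let $A_0$ be the matrix of $h^{d-2}\sum_{e\in\Eh}[v]_e[v']_e$. On simplicial meshes, the face weights of $A_0$ agree with those of the preconditioner of \cite{LLY} up to bounded factors.

\begin{theorem}\label{th:error}
Under the assumptions of Theorem \ref{th:main}, the solution of \eqref{eq:gal} is $u_h=\mc R^mv$, where $v\in U_h^0$ solves the two-point flux system
\begin{equation}\label{eq:tpfa}
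\sum_{e\in\Eh\cup\Lh}w_e[v]_e[1_K]_e=(f,\lambda_K)\qquad\forall K\in\Th .
\end{equation}
Its matrix is $A_m$. It is a symmetric diagonally dominant M-matrix with $\kappa(A_0^{-1}A_m)\le C$. For $d=3$ it has the same sparsity pattern as $A_0$. On conforming simplicial meshes, for $d=2$ and $d=3$, it has at most five nonzeros per row.

If the solution of \eqref{eq:pde} lies in $H^{k+1}(\Omega)$ with $1\le k\le m$, then
\[
\|\nabla(u-u_h)\|\le Ch^k\|u\|_{H^{k+1}(\Omega)} .
\]
If $\Omega$ is also convex, then $\|u-u_h\|\le Ch^{k+1}\|u\|_{H^{k+1}(\Omega)}$.
\end{theorem}

\begin{proof}
Theorem \ref{th:main}(i) and (ii) give \eqref{eq:tpfa}, the signs and the sparsity. By the proof of Lemma \ref{le:route}, the jump over a link is a sum of a bounded number of nearby face jumps. So $A_m$ and $A_0$ are spectrally equivalent. The energy estimate follows from C\'ea's lemma and Theorem \ref{th:main}(iv). On a convex domain the dual problem is $H^2$-regular, and the case $k=1$ of (iv) gives the $L^2$ estimate by duality.
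\end{proof}

The element patches enter only the load vector and the final evaluation of $\mc R^mv$. Each of these is a local operation that is performed once.

\begin{remark}
For $m\ge2$, a translation invariant construction is impossible, even for the Laplacian on a grid of unit cubes. Suppose that $\lambda_K=\phi(\cdot-k)$, $k\in\mathbb Z^d$, where $\phi\in H^1$ has compact support. Suppose also that $\phi$ satisfies the Strang--Fix conditions for quadratics \cite{SF}: $\widehat\phi(0)=1$, and $\widehat\phi$ vanishes to third order at the other points of $2\pi\mathbb Z^d$. The symbol of the stiffness matrix is
\[
\sum_{k\in\mathbb Z^d}|\xi+2\pi k|^2|\widehat\phi(\xi+2\pi k)|^2=|\xi|^2|\widehat\phi(\xi)|^2+O(|\xi|^6),
\]
so its quartic Taylor term is divisible by $|\xi|^2$. A two-point symbol $\sum_iw_i(2-2\cos\xi_i)$ with the same quadratic term has $w_i=1$. Its quartic term is $-\frac1{12}\sum_i\xi_i^4$, which is not divisible by $|\xi|^2$ for $d\ge2$. The weights of Theorem \ref{th:main} avoid this barrier by varying from face to face.
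\end{remark}

\section{Conclusions}\label{sec:con}

For scalar symmetric elliptic Dirichlet problems with Lipschitz coefficients, on sufficiently fine quasi-uniform meshes, the two-point stencil does not limit the order of a Galerkin method. In three dimensions, a weighted piecewise constant matrix is exactly the stiffness matrix of a local conforming method of any prescribed order. In two dimensions, the same holds with at most one additional short link per element.

The proof gives no useful bound on the patch size or on the contrast of the weights as functions of $m$, and we have made no numerical experiments. We also do not know whether the links can be avoided in two dimensions, where the face graph is planar and wires cannot cross.

\begin{thebibliography}{99}

\bibitem{Bey} J. Bey, Simplicial grid refinement: on Freudenthal's algorithm and the optimal number of congruence classes, Numer. Math. 85 (2000), 1--29.

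\bibitem{BHV} E. G. Boman, B. Hendrickson and S. Vavasis, Solving elliptic finite element systems in near-linear time with support preconditioners, SIAM J. Numer. Anal. 46 (2008), 3264--3284.

\bibitem{CS} M. Camar-Eddine and P. Seppecher, Closure of the set of diffusion functionals with respect to the Mosco-convergence, Math. Models Methods Appl. Sci. 12 (2002), 1153--1176.

\bibitem{CZ} L. J. Cross and X. Zhang, On the monotonicity of $Q^3$ spectral element method for Laplacian, arXiv:2010.07282.

\bibitem{Cui} M. Cui, Y. Gao, R. Li, Q. Liu, F. Yang and S. Zhao, A preconditioned reconstructed discontinuous approximation for Darcy flow, arXiv:2611.30355.

\bibitem{DGH} G. C. Donovan, J. S. Geronimo and D. P. Hardin, Intertwining multiresolution analyses and the construction of piecewise-polynomial wavelets, SIAM J. Math. Anal. 27 (1996), 1791--1815.

\bibitem{DK} V. Druskin and L. Knizhnerman, Gaussian spectral rules for the three-point second differences: I, SIAM J. Numer. Anal. 37 (1999), 403--422.

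\bibitem{EGH} R. Eymard, T. Gallou\"et and R. Herbin, Finite volume methods, in Handbook of Numerical Analysis VII, North-Holland, 2000.

\bibitem{FOT} M. Fukushima, Y. Oshima and M. Takeda, Dirichlet Forms and Symmetric Markov Processes, 2nd ed., de Gruyter, 2011.

\bibitem{GT} D. Gilbarg and N. S. Trudinger, Elliptic Partial Differential Equations of Second Order, Springer, 2001.

\bibitem{LLY} R. Li, Q. Liu and F. Yang, Preconditioned nonsymmetric/symmetric discontinuous Galerkin method for elliptic problem with reconstructed discontinuous approximation, arXiv:2306.15420.

\bibitem{LLYbi} R. Li, Q. Liu and F. Yang, A preconditioned discontinuous Galerkin method for biharmonic equation with $C^0$-reconstructed approximation, arXiv:2407.03793.

\bibitem{LLYZ} R. Li, Q. Liu, F. Yang and S. Zhao, Preconditioned reconstructed discontinuous approximation for elliptic interface problem on unfitted mesh, arXiv:2605.28380.

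\bibitem{LMSY} R. Li, P. Ming, Z. Sun and Z. Yang, An arbitrary-order discontinuous Galerkin method with one unknown per element, J. Sci. Comput. 80 (2019), 268--288.

\bibitem{LR} R. E. Lynch and J. R. Rice, High accuracy finite difference approximation to solutions of elliptic partial differential equations, Proc. Natl. Acad. Sci. USA 75 (1978), 2541--2544.

\bibitem{MP} A. M\aa lqvist and D. Peterseim, Localization of elliptic multiscale problems, Math. Comp. 83 (2014), 2583--2603.

\bibitem{Nash} J. Nash, $C^1$ isometric imbeddings, Ann. of Math. 60 (1954), 383--396.

\bibitem{Orszag} S. A. Orszag, Spectral methods for problems in complex geometries, J. Comput. Phys. 37 (1980), 70--92.

\bibitem{Pazner} W. Pazner, The high-order finite element Duffy de Rham complex and low-order-refined preconditioning, arXiv:2604.00148.

\bibitem{PKD} W. Pazner, T. Kolev and C. R. Dohrmann, Low-order preconditioning for the high-order finite element de Rham complex, SIAM J. Sci. Comput. 45 (2023), A675--A702.

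\bibitem{Savare} G. Savar\'e, Regularity results for elliptic equations in Lipschitz domains, J. Funct. Anal. 152 (1998), 176--201.

\bibitem{SZ} L. R. Scott and S. Zhang, Finite element interpolation of nonsmooth functions satisfying boundary conditions, Math. Comp. 54 (1990), 483--493.

\bibitem{SF} G. Strang and G. Fix, A Fourier analysis of the finite element variational method, in Constructive Aspects of Functional Analysis, Cremonese, 1973.

\bibitem{XS} J.-C. Xu and W.-C. Shann, Galerkin-wavelet methods for two-point boundary value problems, Numer. Math. 63 (1992), 123--144.

\bibitem{Zhao} S. Zhao, An efficient solver to Helmholtz equations by reconstruction discontinuous approximation, arXiv:2512.09338.

\end{thebibliography}

\end{document}
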